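# A Factor-Two Threshold for Testing Priority k-Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A priority $k$-histogram over $[n]$ is built by assigning constant values to $k$ possibly overlapping intervals, with later intervals overwriting earlier ones. We ask how many samples are needed to tell a distribution of this form from one that is far from every priority $\rho k$-histogram. Here far means $\epsilon$ in the $\ell_1$ distance or $\epsilon/\sqrt k$ in the $\ell_2$ distance.

For every fixed $1\le\rho<2$, all large $k$, all $n\ge 2k$ and all small $\epsilon$, we prove that $\Omega(k/\epsilon^2)$ samples are necessary. In $\ell_2$, and in $\ell_1$ when $n=O(k)$, this matches the cost of learning an arbitrary distribution. In the same two settings, $O(k/\log k)$ samples suffice for fixed $\rho>2$ and fixed $\epsilon$. We also show that for $2k\le n=O(k)$ and small fixed $\epsilon$, histograms with disjoint intervals have an $\ell_1$ tester with $o(n)$ samples, while priority histograms have none.

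## Categories and Subject Descriptors

F.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

Database systems often summarize a large column by a histogram, that is, by a short list of intervals with one frequency for each. Before building such a summary, one would like to know how many intervals it needs, preferably from a small random sample of the rows.

Indyk, Levi and Rubinfeld [ILR12] cast this question as a distribution testing problem. Their paper uses two kinds of histograms. The learning algorithm outputs a *priority* histogram, whose intervals may overlap. The testers and the lower bound concern *tiling* histograms, whose intervals are disjoint. They observe that overlaps can be removed by doubling the number of intervals. A tester for tiling histograms therefore also tests priority histograms, up to a factor of two in the number of intervals.

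We show that this factor is a threshold. Below it, testing costs at least as much as learning, because the saving that overlaps offer can be hidden from a sample that sees a constant fraction of the pieces.

### 1.1 Histogram taxonomy

We use the two classes of [ILR12, TGIK02]. In both, a function $H$ on $[n]$ is given by a list of at most $k$ intervals, each carrying a value.

1. *Tiling $k$-histograms.* The intervals partition $[n]$, and $H(i)$ is the value of the interval containing $i$.
2. *Priority $k$-histograms.* The intervals are arbitrary, and $H(i)$ is the value of the last interval in the list that contains $i$. Uncovered points get the value $0$.

Every tiling $k$-histogram is a priority $k$-histogram. A priority $k$-histogram changes value at most $2k$ times, so it is a tiling $(2k+1)$-histogram.

### 1.2 Results

A *$\rho$-tester* accepts priority $k$-histograms and rejects distributions that are far from all priority $\rho k$-histograms. Ordinary testing is the case $\rho=1$. We write the accuracy as $\epsilon$ in $\ell_1$ and as $\epsilon/\sqrt k$ in $\ell_2$, since every distribution is within $O(1/\sqrt k)$ of a $k$-histogram in $\ell_2$.

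In Section 3 we prove that for fixed $\rho<2$, a $\rho$-tester needs $\Omega(k/\epsilon^2)$ samples in either distance. The bound holds for all $n\ge2k$, once $k$ is large and $\epsilon$ is small in terms of $\rho$. It is optimal in $\ell_2$ for all such $n$, and in $\ell_1$ when $n=O(k)$.

In Section 4 we show that in these two settings the cost drops when $\rho>2$. The drop is polynomial if no element is heavy, or if each sample comes with its probability. For fixed $\rho$ and a small fixed $\epsilon$, the bounds are as follows.

| Access to $p$ | $1\le\rho<2$ | $\rho>2$ |
|---|---|---|
| Samples | $\Theta(k)$ | $O(k/\log k)$ |
| Samples, given that $\max_i p_i\le 1/k$ | $\Theta(k)$ | $O(k^{1-\gamma})$, for some $\gamma(\rho,\epsilon)>0$ |
| Probability-revealing samples | $\Theta(k)$ | $O(\sqrt k)$ |

In the $\ell_1$ setting, the right column also bounds the cost of testing tiling $k$-histograms with no slack in $k$. This separates the two classes.

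We do not optimize the dependence on $\epsilon$ in the right column, and we do not settle $\rho=2$ in $\ell_2$. We claim no threshold in $\ell_1$ when $k=o(n)$.

### 1.3 Related Work

For tiling histograms, [ILR12] give an $\ell_1$ tester with $\tilde O(\sqrt{kn}/\epsilon^5)$ samples, a lower bound of $\Omega(\sqrt{kn})$ for $k\le1/\epsilon$, and an $\ell_2$ tester. Acharya et al. [ADH+15] obtained a sample-optimal $\ell_2$ learner with a constant approximation factor. The $\ell_1$ tester was improved in [CDGR18], and Canonne [Can16] proved a lower bound of $\Omega(k/(\epsilon\log k))$.

Canonne, Diakonikolas, Kane and Liu [CDKL22] then determined the $\ell_1$ complexity of testing tiling histograms up to logarithmic factors, as $\tilde\Theta(\sqrt{nk}/\epsilon+k/\epsilon^2+\sqrt n/\epsilon^2)$. Their lower bound matches moments and loses logarithmic factors in the term $k/\epsilon^2$. Our Theorem 3 shows that for tiling histograms some such loss is unavoidable, so a linear bound has to exploit overlaps. We know of no earlier testing lower bound that does so.

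At constant accuracy, properties that ignore the labels of the domain can be tested with $O(n/\log n)$ samples [VV11]. Properties requiring $\Omega(n)$ samples have been obtained by encoding hard properties of strings [CFGM16]. Canonne and Wimmer [CW20] prove a nearly linear lower bound for another property that depends on the order of the domain, identity up to binning.

The closest precedent for our construction is the edit distance lower bound of Andoni, Krauthgamer and Onak [AKO10]. They recursively replace letters by randomly shifted words, and bound the effect of a replacement on common subsequences. We follow this plan, with two differences. Our parameters start at constants and grow from level to level, so that a constant fraction of the positions may be observed. We also control all non-crossing matchings, of which common subsequences are a special case.

Several other ingredients are borrowed:

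- Hierarchies of words with equal letter frequencies and summable losses go back to Feldman [Fel76].
- Each level combines threshold-two secret sharing [Sha79] with an indexed Reed–Solomon code, as used for deletion codes [GW17].
- Reducing noise to erasures, and lowering leakage by recursive sharing, are familiar from cryptography [DDF14, AIS18].
- Comparing two words through a nested structure is used in testing parenthesis languages [PRR03].
- The estimators of Section 4 follow the polynomial approximation method, for which see [WY19].

## 2. PRELIMINARIES

Fix a distance and an accuracy. A $\rho$-tester receives independent samples from a distribution $p$ over $[n]$. With probability at least $2/3$ it must

1. accept, if $p$ is a priority $k$-histogram;
2. reject, if the distance from $p$ to every distribution that is a priority $\rho k$-histogram exceeds the accuracy.

A *probability-revealing* sample [OS18] is a pair $(i,p_i)$ with $i$ drawn from $p$.

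The empirical distribution $\hat p$ of $m$ samples satisfies
$$\mathrm E\|\hat p-p\|_2^2\le 1/m,\qquad \mathrm E\|\hat p-p\|_1\le\sqrt{n/m}. \tag{1}$$
Hence any property can be tested with $O(k/\epsilon^2)$ samples at $\ell_2$ accuracy $\epsilon/\sqrt k$, and with $O(n/\epsilon^2)$ samples at $\ell_1$ accuracy $\epsilon$. When the number of samples is $\mathrm{Poi}(m)$, the counts of the elements are independent with laws $\mathrm{Poi}(mp_i)$.

The *$\delta$-view* of a word keeps each letter independently with probability $\delta$ and replaces the others by blanks. A family of distributions $(P_a)$, indexed by letters, has *leakage at most $\delta$* if some distribution $\nu$ satisfies $P_a\ge(1-\delta)\nu$ for all $a$.

FACT 1. *If $(P_a)$ has leakage at most $\delta$, then a single randomized procedure turns the $\delta$-view of any word $w$ into independent draws from $P_{w_1},P_{w_2},\dots$*

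PROOF. Write $P_a=(1-\delta)\nu+\delta R_a$ with $R_a$ a distribution. Draw from $\nu$ at a blank, and from $R_a$ at a visible letter $a$. □

We write $y^R$ for the reversal of $y$, and $\mathrm{lcs}(x,y)$ for the length of a longest common subsequence. A *folding* of $w$ is a set of disjoint pairs of positions $i<j$ with $w_i=w_j$, in which no two pairs $(i,j)$ and $(i',j')$ *cross*, meaning $i<i'<j<j'$. Let $\mathrm{fold}(w)$ be the largest number of pairs in a folding. A common subsequence of $x$ and $y$ gives nested pairs in $xy^R$, so
$$\mathrm{lcs}(x,y)\le \mathrm{fold}(xy^R). \tag{2}$$

LEMMA 1. *Let $x,y$ have length $N\le n/2$, and let $w=xy^R$. Give each letter a value of at least $\Delta>0$, with the values of different letters at least $\Delta$ apart. Let $p_i$ be the value of $w_i$ for $i\le2N$, and let $p_i=0$ otherwise.*

1. *The function $p$ is a priority $(2N-\mathrm{lcs}(x,y))$-histogram.*
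2. *Every priority $K$-histogram $H$ has $|H(i)-p_i|\ge\Delta/2$ for at least $2N-K-2\,\mathrm{fold}(w)$ positions $i$.*

PROOF. For the first item, take $\mathrm{lcs}(x,y)$ nested pairs $(i,j)$ of equal letters in $w$. List the intervals $[i,j]$ from the outermost inwards, each with value $p_i$. Then add a singleton for each of the $2N-2\,\mathrm{lcs}(x,y)$ unpaired positions.

For the second item, call $i\le 2N$ *good* if $|H(i)-p_i|<\Delta/2$. A good position is covered by an interval of $H$, since $p_i\ge\Delta$. Group the good positions by the last interval that contains them. All positions of a group carry the same letter. In each group, pair the first position with the second, the third with the fourth, and so on. At most $K$ good positions stay unpaired.

Pairs from the same group do not cross. Suppose that $(i,j)$ belongs to the group of $I$, that $(i',j')$ belongs to the group of $I'\ne I$, and that $i<i'<j<j'$. Since $i'\in I$, the interval $I'$ comes after $I$. Since $j\in I'$, the interval $I$ comes after $I'$, a contradiction. So the pairs form a folding, and there are at most $K+2\,\mathrm{fold}(w)$ good positions. □

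## 3. LOWER BOUND FOR PRIORITY $k$-HISTOGRAMS

Our hard distributions spell out a word $xy^R$ of length about $2k$. In the YES instance, $x$ and $y$ have a very long common subsequence, and most intervals can serve one position in each half. In the NO instance every folding is small, and most intervals can serve only one position. The two instances will look alike even when a constant fraction of the letters is revealed.

THEOREM 1. *For every $\rho\in[1,2)$ there is $c>0$, polynomial in $2-\rho$, such that the following holds for $k\ge1/c$, $n\ge2k$ and $0<\epsilon\le c$. A $\rho$-tester with $\ell_1$ accuracy $\epsilon$, or with $\ell_2$ accuracy $\epsilon/\sqrt k$, requires at least $ck/\epsilon^2$ samples. With probability-revealing samples it requires at least $ck$. Both bounds hold under the promise that $\max_ip_i\le1/k$.*

The words are supplied by the next lemma, which we prove in Section 3.1.

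LEMMA 2. *Let $r\ge128$ be a power of two and let $k\ge8r^7$. There are a prime $q\le8r^4$, a length $N$ with $(1-3/r)k\le N\le(1-2/r)k$, and two distributions YES and NO over pairs of words $x,y\in\mathbb Z_q^N$, such that:*

1. *Every letter occurs exactly $N/q$ times in each word.*
2. *Every YES pair has $\mathrm{lcs}(x,y)\ge(1-2/r)N$.*
3. *Every NO pair has $\mathrm{fold}(xy^R)\le84N/r$.*
4. *The laws of the $r^{-14}$-view of $xy^R$ under YES and under NO have total variation distance at most $0.01$.*

**Proof of Theorem 1:** Put $\eta=2-\rho$, and let $r$ be the least power of two with $r\ge512/\eta$. Apply Lemma 2, and set $\delta=r^{-14}$ and $\theta=13\epsilon/\eta$. We take $c$ small enough that $k\ge8r^7$ and $\theta q\le1$.

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Given $w=xy^R$, define
$$p_i=\frac{1+\theta w_i}{Z}\quad(i\le2N),\qquad Z=2N\Big(1+\frac{\theta(q-1)}2\Big),$$
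and let $p_i=0$ for $i>2N$. By the first item of Lemma 2, $p$ is a distribution. We have $k\le Z\le3k$ and $\max_ip_i\le2/(3N)\le1/k$. Lemma 1 applies with $\Delta=\theta/Z$.

For a YES pair, $p$ is a priority histogram with at most $(1+2/r)N\le k$ intervals.

For a NO pair, any priority $\rho k$-histogram $H$ differs from $p$ by at least $\theta/(6k)$ on at least
$$2N-(2-\eta)k-\frac{168N}{r}\ \ge\ \Big(\eta-\frac{174}r\Big)k\ \ge\ \frac{\eta k}2$$
positions. Therefore
$$\|p-H\|_1\ge\frac{\eta\theta}{12}>\epsilon,\qquad \|p-H\|_2\ge\sqrt{\frac{\eta k}2}\cdot\frac{\theta}{6k}>\frac{\epsilon}{\sqrt k}.$$
So the tester must accept in the YES case and reject in the NO case.

Suppose we draw $\mathrm{Poi}(m)$ ordinary samples, with $m=\delta^2k/(\theta^2q^4)$. A position with letter $a$ receives a count with law $P_a=\mathrm{Poi}(\lambda(1+\theta a))$, where $\lambda=m/Z\le m/k$. Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Poi}(\lambda')\,\|\,\mathrm{Poi}(\lambda))\le(\lambda'-\lambda)^2/\lambda$ give $d_{TV}(P_a,P_0)\le\theta q\sqrt\lambda$. Pointwise,
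$$P_0-\min_aP_a\le\sum_a(P_0-P_a)_+,$$
so the measure $\min_aP_a$ has mass at least $1-\theta q^2\sqrt\lambda\ge1-\delta$. Thus $(P_a)$ has leakage at most $\delta$.

For probability-revealing samples, take $m=\delta k$ instead. The observation at position $i$ is its count, together with $p_i$ if the count is positive. Its law depends only on $w_i$, and the count is zero with probability $e^{-mp_i}\ge1-\delta$. Again the leakage is at most $\delta$.

In both models, Fact 1 and the last item of Lemma 2 show that the observations under YES and NO are within $0.01$ in total variation. For small enough $c$ we have $m\ge400$, and then $\mathrm{Poi}(m)\ge m/2$ with probability at least $0.99$ by Chebyshev's inequality. A tester using at most $m/2$ samples could be run on our samples, taken in random order. It would distinguish YES from NO with advantage at least $1/3-0.02$, which is impossible.

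Finally, $m/2$ is at least $ck/\epsilon^2$ in the first model and at least $ck$ in the second, if $c$ is small enough. All the requirements on $c$ are polynomial in $\eta$. □

### 3.1 Constructing the Words

Consider an arithmetic progression modulo a prime, with a random starting point. Any one term is uniform, so two terms are needed to learn anything about the slope. Still, two long progressions with the same slope nearly coincide after a shift. We encode letters as slopes and iterate. Each level roughly squares the leakage. The alphabets grow with the level, so that the alignment errors have a small sum.

For $j\ge0$, let $r_j=2^jr$ and $\delta_j=r_j^{-14}$. Choose a prime $q_j$ with $4r_j^4<q_j\le8r_j^4$, and put $T_j=r_jq_j$. Let $\mathbb F_j$ be the field with $r_j$ elements, listed in a fixed order. Identify $\mathbb F_j\times\mathbb F_j$ with the set of slopes
$$S_j=\{r_j^3+1,\dots,r_j^3+r_j^2\}.$$
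Since $q_{j+1}\le128r_j^4\le r_j^5$, we can assign to the letters $a\in\mathbb Z_{q_{j+1}}$ distinct polynomials $f_a$ over $\mathbb F_j$ of degree at most $4$.

**Algorithm 1:** $\mathrm{Encode}_j(a)$, for $a\in\mathbb Z_{q_{j+1}}$

1. Form the word $\big((t,f_a(t))\big)_{t\in\mathbb F_j}$, and read its $r_j$ letters as slopes in $S_j$.
2. Replace each slope $s$ by the progression $(b+s,\,b+2s,\dots,b+T_js)$ modulo $q_j$, using a fresh uniform $b\in\mathbb Z_{q_j}$ each time.
3. **return** the resulting word of length $r_jT_j$.

A word is encoded letter by letter, independently.

LEMMA 3. *Let $u,v$ be words of equal length over $\mathbb Z_{q_{j+1}}$, and let $x,y$ be any of their possible encodings. Then*
$$\frac{\mathrm{lcs}(x,y)}{|x|}\ge\Big(1-\frac1{r_j}\Big)\frac{\mathrm{lcs}(u,v)}{|u|}, \tag{3}$$
$$\frac{\mathrm{fold}(xy^R)}{|x|}\le\frac{\mathrm{lcs}(u,v)}{|u|}+\frac{42}{r_j}. \tag{4}$$
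*Moreover, the laws of the $\delta_j$-views of $\mathrm{Encode}_j(a)$ form a family with leakage at most $\delta_{j+1}$.*

**Proof of Lemma 2:** Let $q=q_0$, $L_0=1$ and $L_{j+1}=r_jT_jL_j$, so that $L_{j+1}\le8r_j^6L_j$. Let $h$ be the largest index with $L_h\le k/r$. The assumption on $k$ gives $h\ge1$. Set
$$\ell=\lfloor(1-2/r)k/L_h\rfloor,\qquad N=\ell L_h.$$
Then $N$ lies in the required range, and $\ell\le k/L_h<rL_{h+1}/L_h\le8r_h^7$.

Start with the pair $(0^\ell,0^\ell)$ for YES and the pair $(0^\ell,1^\ell)$ for NO, over $\mathbb Z_{q_h}$. Apply $\mathrm{Encode}_{h-1},\dots,\mathrm{Encode}_0$ to each word, independently, to obtain $(x,y)$.

Each progression produced in the last step contains every letter exactly $r$ times, which gives the first item. Since $\sum_j1/r_j\le2/r$, the second item follows by iterating (3). The third follows by iterating (4) and (2).

For the fourth item, apply Fact 1 at every level. The $\delta_0$-view of the final pair can then be generated from the $\delta_h$-view of the starting pair, by the same procedure in both cases. The two starting views can be coupled to agree unless a letter of the second word is kept. This has probability at most $\ell\delta_h\le8r_h^{-7}<0.01$. □

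To prove Lemma 3 we need to know how foldings behave under substitution. It matters that the error below is additive, since the number of levels is unbounded.

LEMMA 4. *Let $u,v$ have length $\ell$. Obtain $x,y$ by replacing each occurrence of a letter with a block of length $T$, where different occurrences may receive different blocks. Suppose that all blocks $P,Q$ satisfy*

- *(a) $\mathrm{fold}(P)\le\alpha T$;*
- *(b) $\mathrm{lcs}(P,Q^R)\le\alpha T$;*
- *(c) $\mathrm{lcs}(P,Q)\le\alpha T$, if $P$ and $Q$ replace different letters.*

*Then $\mathrm{fold}(xy^R)\le T\cdot\mathrm{lcs}(u,v)+6\alpha\ell T$.*

PROOF. The word $xy^R$ consists of $2\ell$ segments, each a block or a reversed block. Fix a folding. By (a), at most $2\ell\alpha T$ of its pairs lie inside single segments.

Join two segments by an edge if some pair links them. In the left-to-right order of the segments no two edges cross. The graph is therefore outerplanar and has at most $4\ell$ edges.

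The pairs linking two given segments are nested, so they form a common subsequence of one segment and the reversal of the other. If both segments lie in the same half, there are at most $\alpha T$ such pairs by (b). If they lie in different halves and replace different letters, there are at most $\alpha T$ by (c). These two cases account for at most $4\ell\alpha T$ pairs.

Every remaining pair links the block of a position of $u$ to the block of a position of $v$ with the same letter. These pairs form a bipartite multigraph on the positions of $u$ and $v$, with maximum degree at most $T$. By König's edge coloring theorem, it is a union of $T$ matchings. Each matching preserves order, because pairs linking $x$ to $y^R$ are nested. Hence each has at most $\mathrm{lcs}(u,v)$ edges. □

**Proof of Lemma 3:** In this proof $r,q,T$ stand for $r_j,q_j,T_j$.

*Inequality (3).* Equal letters produce the same sequence of slopes. Every slope is invertible modulo $q$, so two progressions with the same slope differ by a shift of fewer than $q$ places. They share at least $T-q=(1-1/r)T$ consecutive terms. Summing along a longest common subsequence of $u$ and $v$ gives (3).

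*Inequality (4).* We apply Lemma 4 to each of the first two steps of Algorithm 1.

In Step 1 the blocks have length $r$, and the first coordinates of their letters increase strictly. Thus $\mathrm{fold}(P)=0$ and $\mathrm{lcs}(P,Q^R)\le1$. Distinct polynomials agree in at most four points. So the lemma applies with $\alpha=4/r$.

For Step 2 we first check (a). In a folding of one progression, the length $i'-i$ of every pair $(i,i')$ is a positive multiple of $q$. The pairs form a forest under nesting. The length of a pair strictly exceeds the total length of its children, and so exceeds it by at least $q$. These excesses add up to the total length of the roots, which is at most $T$. Hence there are at most $T/q$ pairs.

For (b) and (c), take $s,s'\in S_j$ and $1\le d,d'\le r$. Then $0<sd+s'd'\le4r^4<q$. It follows that $sd\not\equiv-s'd'\pmod q$, and that $sd\equiv s'd'\pmod q$ only if $sd=s'd'$. If $d>d'$, then
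$$sd>r^3(d'+1)\ge(r^3+r^2)d'\ge s'd',$$
and the case $d<d'$ is symmetric. So $sd\equiv s'd'$ forces $d=d'$ and $s=s'$.

Now take a common subsequence as in (b) or (c), for blocks with slopes $s$ and $s'$. Between consecutive matches the two positions advance by some $d,d'\ge1$. In case (b) we have $sd\equiv-s'd'$. In case (c) we have $sd\equiv s'd'$ with $s\ne s'$. Either way $d+d'>r$. The advances total at most $2T$, so the subsequence has length at most $1+2T/r\le3T/r$. The lemma therefore applies with $\alpha=3/r$.

Chaining the two applications through (2) gives a normalized error of $24/r+18/r$, which is (4).

*Leakage.* The set of kept positions is independent of the letter $a$ and of the starting points. The probability that some progression keeps two positions is at most
$$r\binom T2\delta_j^2\le32r^{-17}\le(2r)^{-14}=\delta_{j+1},$$
where we used $r\ge128$. Given any set of kept positions with at most one in each progression, the visible letters are independent and uniform. So outside an event of probability at most $\delta_{j+1}$, the view has a law that does not depend on $a$. □

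## 4. TESTING TILING $k$-HISTOGRAMS WITH $o(k)$ SAMPLES

The number of intervals in a tiling histogram can be read off from adjacent pairs of probabilities. Our tester estimates a continuous version of this count. It needs too few samples to see most of the pieces, so it replaces each term of the count by a nearby function that has an unbiased estimator.

THEOREM 2. *Fix $\eta,\epsilon\in(0,1]$. For all $n$ and $k\ge2$, tiling $k$-histograms can be distinguished, with probability $2/3$, from distributions that are $(\epsilon/\sqrt k)$-far in $\ell_2$ from every tiling $(1+\eta)k$-histogram distribution. Each of the following suffices:*

1. *$O(k/\log k)$ samples;*
2. *$O(k^{1-\gamma})$ samples, if $\max_ip_i\le A/k$ for a fixed $A$, where $\gamma=\gamma(\eta,\epsilon,A)>0$;*
3. *$O(\sqrt k)$ probability-revealing samples.*

*The implied constants depend only on the fixed parameters.*

Put $z=kp$, $\kappa=\epsilon^2/4$, $D=\lceil2/(\kappa\eta)\rceil$ and $\tau=\kappa/D$. Define
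$$f(a,b)=\min\Big\{1,\ \frac{|(a-\kappa)_+-(b-\kappa)_+|}{\tau}\Big\},\qquad \Phi=\sum_{i<n}f(z_i,z_{i+1}).$$

LEMMA 5. *If $p$ is a tiling $k$-histogram, then $\Phi\le k-1$. If $\Phi\le k-1+\eta k/2$, then $p$ is within $\epsilon/\sqrt k$ in $\ell_2$ of a tiling $(1+\eta)k$-histogram distribution.*

We write $(X)_t=X(X-1)\cdots(X-t+1)$. For $X\sim\mathrm{Poi}(\lambda)$ we have $\mathrm E(X)_t=\lambda^t$.

LEMMA 6. *For $\Lambda\ge0$, let $C_\Lambda(X)=\sum_{t\ge0}(-\Lambda)^t(X)_t/(2t)!$. If $X\sim\mathrm{Poi}(\lambda)$, then $\mathrm E\,C_\Lambda(X)=\cos\sqrt{\Lambda\lambda}$. Also $|C_\Lambda(X)|\le3e^{\Lambda/4}$ for every integer $X\ge0$.*

**Algorithm 2:** Test by counting jumps

1. Draw $\mathrm{Poi}(\mu k)$ samples, and let $X_i$ be the count of element $i$.
2. For each $i<n$, compute an estimate $G_i$ of $f(z_i,z_{i+1})$ from the observations at $i$ and $i+1$.
3. **return** ACCEPT if $\sum_iG_i\le k-1+\eta k/4$, and REJECT otherwise.

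The rate $\mu$ and the estimates $G_i$ are specified in the proof.

**Proof of Theorem 2:** By (1) we may assume that $k$ is large. Let $\beta=\eta/16$. In each case we will ensure that
$$|\mathrm EG_i-f(z_i,z_{i+1})|\le\beta(z_i+z_{i+1}),\qquad \sum_i\mathrm EG_i^2\le\frac1{30}\Big(\frac{\eta k}8\Big)^2. \tag{5}$$
The total bias is then at most $\eta k/8$. Since $G_i$ and $G_j$ are independent for $|i-j|\ge2$, the variance of the sum is at most $3\sum_i\mathrm EG_i^2$. So $\sum_iG_i$ is within $\eta k/4$ of $\Phi$ with probability at least $0.9$, and Lemma 5 gives correctness. Aborting if more than $2\mu k$ samples are requested adds only $o(1)$ to the error probability.

The first two cases share an approximation step. Take a constant $A\ge3/\beta$, enlarging the given one if necessary. Let $\psi$ be continuous on $[0,\infty)$, satisfy $\psi(a)\le a$, and map $[0,A]$ strictly increasingly onto $[0,1]$. Define $F$ on $[0,1]^2$ by $F(\psi(a),\psi(b))=f(a,b)$ for $a,b\in[0,A]$.

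The function $F$ vanishes near the origin, so $F(s,t)/(s+t)$ extends continuously to $[0,1]^2$. Approximate this quotient within $\beta$ by Weierstrass's theorem, and multiply by $s+t$. We obtain a polynomial $P$ with $P(0,0)=0$ and $|F-P|\le\beta(s+t)$. Its coefficients, and a bound $d\ge1$ on its total degree, depend only on the fixed parameters. For $a,b\in[0,A]$,
$$|f(a,b)-P(\psi(a),\psi(b))|\le\beta(a+b). \tag{6}$$

*Case 1.* Let $\omega=\pi/\sqrt A$ and $\psi(a)=(1-\cos(\omega\sqrt a))/2$. This function meets the conditions above and always lies in $[0,1]$. Hence (6) holds for all $a,b\ge0$, because outside $[0,A]^2$ its left side is at most $1+2\beta\le\beta A$. Expand
$$P(\psi(a),\psi(b))=\sum_{0\le s,t\le d}c_{st}\cos(s\omega\sqrt a)\cos(t\omega\sqrt b).$$
Set $\mu=2d^2\omega^2/\ln k$ and
$$G_i=\sum_{s,t}c_{st}\,C_{s^2\omega^2/\mu}(X_i)\,C_{t^2\omega^2/\mu}(X_{i+1}).$$
By Lemma 6, $\mathrm EG_i=P(\psi(z_i),\psi(z_{i+1}))$ and $|G_i|=O(e^{d^2\omega^2/(2\mu)})=O(k^{1/4})$.

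When $X_i=X_{i+1}=0$ we have $G_i=P(0,0)=0$. So $G_i$ is nonzero with probability at most $\mu(z_i+z_{i+1})$. This gives $\sum_i\mathrm EG_i^2=O(k^{3/2})$, and (5) follows.

*Case 2.* Now all $z_i\le A$, and we take $\psi(a)=a/A$. Obtain $G_i$ from $P(a/A,b/A)$ by replacing each monomial $a^sb^t$ with $(X_i)_s(X_{i+1})_t/\mu^{s+t}$. The bias condition follows from (6).

For $X\sim\mathrm{Poi}(\lambda)$ with $\lambda\le A$ and $t\le d$,
$$\mathrm E(X)_t^2=\sum_{j=0}^t\binom tj^2j!\,\lambda^{2t-j}=O(\lambda^t).$$
Every monomial has $1\le s+t\le d$. So for $\mu\le1$ we get $\mathrm EG_i^2=O((z_i+z_{i+1})\mu^{-d})$, and the sum over $i$ is $O(k\mu^{-d})$. Taking $\mu$ to be a large constant times $k^{-1/d}$ gives (5), with $\gamma=1/d$.

*Case 3.* Let $Y_i=1/(1-e^{-\mu z_i})$ if $X_i>0$ and $z_i>\kappa$, and let $Y_i=0$ otherwise. With $a=z_i$ and $b=z_{i+1}$, put
$$G_i=f(a,0)Y_i+f(0,b)Y_{i+1}+\big(f(a,b)-f(a,0)-f(0,b)\big)Y_iY_{i+1}.$$
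Each nonzero term involves only revealed probabilities. We have $\mathrm EY_i=1$ when $z_i>\kappa$, and $f$ treats any argument that is at most $\kappa$ as zero. Hence $\mathrm EG_i=f(a,b)$.

For $\mu\le1$ we have $\mathrm EY_i^2\le2/(\kappa\mu)$. All but $2k/\kappa$ of the $G_i$ vanish identically. So $\sum_i\mathrm EG_i^2=O(k/\mu^2)$, and (5) holds when $\mu$ is a large constant times $k^{-1/2}$. □

**Proof of Lemma 5:** The first claim holds because $f\le1$ and $f(a,a)=0$.

For the second, let $y_i=(z_i-\kappa)_+$. The support of $y$ has at most $k/\kappa$ points, and $\|z-y\|_2^2\le\kappa k$. Cut $[n]$ between $i$ and $i+1$ whenever $f(z_i,z_{i+1})=1$, and also after every $D$-th point of the support. This gives at most $1+\Phi+\eta k/2\le(1+\eta)k$ intervals. Each contains at most $D$ support points, and within each, adjacent values of $y$ differ by less than $\tau$.

On each interval let $g$ be the minimum of $y$. Every point is within distance $D$ of a minimizer in its interval, so $0\le y_i-g_i\le D\tau=\kappa$. Outside the support, $y_i=g_i=0$. Therefore $\|y-g\|_2^2\le\kappa k$, and
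$$\|p-g/k\|_2\le2\sqrt{\kappa/k}=\epsilon/\sqrt k.$$
Averaging $p$ over each interval gives a distribution that is at least as close to $p$. □

**Proof of Lemma 6:** The expectation follows by summing the absolutely convergent series term by term. The bound is clear for $X=0$.

For $X\ge1$, the number $C_\Lambda(X)/X!$ is the coefficient of $\zeta^X$ in the entire function $e^\zeta\cos\sqrt{\Lambda\zeta}$. Let $\zeta=Xe^{\mathrm i\phi}$ with $|\phi|\le\pi$, and let $s=|\sin(\phi/2)|\ge|\phi|/\pi$. At this point the function has modulus at most
$$\exp\big(X-2Xs^2+s\sqrt{\Lambda X}\big)\le\exp\big(X-Xs^2+\Lambda/4\big).$$
Cauchy's formula and $X!\le e\sqrt X(X/e)^X$ now give
$$|C_\Lambda(X)|\le\frac{e\sqrt X\,e^{\Lambda/4}}{2\pi}\int_{-\infty}^{\infty}e^{-X\phi^2/\pi^2}\,d\phi=\frac{e\sqrt\pi}2\,e^{\Lambda/4}\le3e^{\Lambda/4}.\qquad\square$$

### 4.1 The Threshold

We now combine the two bounds.

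THEOREM 3. *Let $k\ge2$. Consider either $\ell_2$ accuracy $\epsilon/\sqrt k$ with any $n\ge2k$, or $\ell_1$ accuracy $\epsilon$ with $2k\le n\le Bk$ for a fixed $B$.*

1. *For fixed $\rho\in[1,2)$, with $k$ and $\epsilon$ as in Theorem 1, the sample complexity of $\rho$-testing is $\Theta(k/\epsilon^2)$.*
2. *For fixed $\rho>2$ and fixed $\epsilon\in(0,1]$, there are $\rho$-testers with each of the three bounds of Theorem 2, under the corresponding assumptions.*
3. *In the $\ell_1$ setting with fixed $\epsilon\in(0,1]$, the same three bounds hold for testing tiling $k$-histograms with no slack in $k$.*

PROOF. The first item follows from Theorem 1 and (1). For the others, (1) lets us assume that $k$ is large.

For the second item, let $k'=2k+1$ and fix $\eta\in(0,1]$ such that $(1+\eta)k'\le\rho k$ for all large $k$. A priority $k$-histogram is a tiling $k'$-histogram, and a tiling $(1+\eta)k'$-histogram is a priority $\rho k$-histogram. So Theorem 2, applied to $k'$, gives the $\ell_2$ testers. In the $\ell_1$ setting, a distance above $\epsilon$ implies an $\ell_2$ distance above $\epsilon/\sqrt{Bk}$, and we use $\epsilon/\sqrt B$ in place of $\epsilon$.

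For the third item, let $\eta=\epsilon/8$. Consider a tiling histogram distribution with $k+s$ intervals, where $1\le s\le\eta k$. Form at least $k/2$ disjoint pairs of adjacent intervals. The $s$ lightest pairs have total mass at most $2\eta$. Averaging over each of them leaves $k$ intervals and moves the distribution by at most $4\eta=\epsilon/2$ in $\ell_1$.

Hence a distribution that is $\epsilon$-far from tiling $k$-histograms is $(\epsilon/2)$-far from tiling $(1+\eta)k$-histograms. Theorem 2 now applies with $\epsilon/(2\sqrt B)$ in place of $\epsilon$. □

The last step also explains why Theorem 1 must restrict $\epsilon$ in terms of $\rho$. In the $\ell_1$ setting, combining it with the proof of the second item gives a $\rho$-tester with $O(k/\log k)$ samples for all fixed $\rho$ and $\epsilon$ with $(1+\epsilon/8)\rho>2$.
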